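# SHARP RATE OF CONVERGENCE IN THE DIFFUSION LIMIT OF THE METROPOLIS ADJUSTED LANGEVIN ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pillai, Stuart and Thiéry studied the Metropolis Adjusted Langevin Algorithm on $d$-dimensional approximations of a change of measure from a Gaussian law. They proved that the stationary chain with step $\ell d^{-1/3}$ converges weakly to a Hilbert space valued diffusion. We determine the order of the error in this limit. On a fixed time interval, the 1-Wasserstein distance between the two path laws, for the uniform norm, lies between two constant multiples of $d^{-1/6}\log d+\tau_d$, where $\tau_d$ is the size of the discarded modes. The potential defining the change of measure is assumed to be bounded below with a Lipschitz gradient. The reference measure need not be Gaussian: it may be a scaled product of any one-dimensional density that has all moments and whose logarithm has bounded derivatives of orders two to four.

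## 1. Introduction

A Monte Carlo estimate is normally reported with an error bar. The theory used to tune Markov Chain Monte Carlo (MCMC) methods in high dimension replaces the chain by a limiting diffusion, and this replacement usually comes without one. It is natural to ask how far an algorithm in dimension $d$ is from its limit.

We answer this question for the Metropolis Adjusted Langevin Algorithm (MALA). The starting point is Theorem 4.3 of Thiéry's report [Thi], proved in full by Pillai, Stuart and Thiéry [PST12]. It says that the stationary chain, accelerated by $d^{1/3}$, converges weakly to a diffusion in a Sobolev-like space $\mathcal H^s$. The reference measure there is Gaussian, with standard deviations $\lambda_j\asymp j^{-\kappa}$. Under the hypotheses of that theorem we prove that

$$\text{error}\ \asymp\ \frac{\log d}{d^{1/6}}+\frac{1}{d^{\,\kappa-s-1/2}},$$

where the error is the 1-Wasserstein distance between the laws of the whole trajectories on a fixed time interval. Both terms are necessary, and so is the logarithm.

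The main result, Theorem 4.2, also allows smooth non-Gaussian product reference measures and prescribes no decay rate for the $\lambda_j$. Theorem 4.3 isolates the term $d^{-1/6}\log d$ and allows warm starts. Corollary 4.4 gives bounds in probability when the gradient of the potential is only Lipschitz on bounded sets.

**1.1. Notations.** Time is written as an argument and coordinates as subscripts, so $x_j(k)$ is coordinate $j$ at step $k$. The Euclidean norm and scalar product are $|u|$ and $u\cdot v$. We write $A\lesssim B$ or $A=O(B)$ if $|A|\leqslant KB$ for all large $d$, and $A\asymp B$ if $A\lesssim B\lesssim A$. The constant $K$ may depend on the fixed data of the problem, including $\ell$ and the time horizon. It never depends on $d$, on an index $j$ or $k$, or on the state of a chain. The symbols $O_P$ and $o_P$ denote orders in probability.

## 2. Langevin proposals, a brief review

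Consider a target density proportional to $e^{-U}$ on $\mathbb R^d$ and a step $\delta>0$. From the position $u$, MALA proceeds as follows:

1. draw $\xi\sim \mathrm N(0,I_d)$ and set $v=u-\delta\nabla U(u)+\sqrt{2\delta}\,\xi$;
2. move to $v$ with probability $1\wedge e^{Q}$, and otherwise remain at $u$.

Here $Q$ is the logarithm of the Metropolis-Hastings ratio. Expanding the two Gaussian proposal densities gives

$$Q=U(u)-U(v)+\tfrac12(v-u)\cdot\big(\nabla U(u)+\nabla U(v)\big)+\tfrac{\delta}{4}\big(|\nabla U(u)|^2-|\nabla U(v)|^2\big). \tag{2.1}$$

The resulting chain is reversible with respect to the target.

Suppose that $u$ is drawn from the target. Then $e^Q$ is the density of the law of $(v,u)$ with respect to that of $(u,v)$, and exchanging $u$ and $v$ changes the sign of $Q$. Hence $\mathbb E\varphi(Q)=\mathbb E[e^Q\varphi(-Q)]$ for $\varphi\geqslant0$. If $\mathbb E|Q|^3<\infty$, it follows that

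$$\Big|\mathbb EQ+\tfrac12\mathbb EQ^2\Big|=\Big|\mathbb E\Big[\Big(Q(1-e^Q)+\tfrac12Q^2(1+e^Q)\Big)1_{\{Q<0\}}\Big]\Big|\leqslant \mathbb E|Q|^3. \tag{2.2}$$

This use of symmetry comes from [BPR+13, VK21]; see also [DSZ26].

## 3. Diffusion limits and their accuracy

**3.1. High dimensional asymptotics.** Diffusion limits for one coordinate of a product target are due to Roberts, Gelman and Gilks [RGG97] for random walk proposals, and to Roberts and Rosenthal [RR98] for MALA. Changes of measure from a product law were studied through the expected squared jump in [BRS09]. Limits for the whole chain, with a Gaussian reference measure, were obtained in [MPS12, PST12]. The extension to non-Gaussian product reference measures is among the questions raised in [PST12].

Later work treats the transient phase [JLM14, KOS18], proximal proposals [Pil22], targets of low regularity for random walk proposals [ZBK17], general proposals on scaled products [DSZ26], and spheres [SG26]. The scaling limits in these papers are qualitative. We know of no earlier upper or lower bound on the path space rate in the limits of [RR98, PST12].

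Quantitative results exist for neighbouring problems. Bou-Rabee and Vanden-Eijnden [BV10] bound the pathwise error of MALA in fixed dimension, where rejections become rare as the step decreases. Eberle [Ebe14] bounds the distance to equilibrium for semi-implicit proposals. Wang et al. [WKN+25] give functional error bounds for stochastic gradient algorithms, which have no accept-reject step.

**3.2. Strong approximation.** For a scalar random walk of $n$ steps with exponential moments, Komlós, Major and Tusnády [KMT75] constructed a coupling with Brownian motion whose rescaled error is $n^{-1/2}\log n$. Results of Bártfai [Bár66] and of Erdős and Rényi [ER70] show that this is optimal for non-Gaussian steps. Our rate $d^{-1/6}\log d$ is this rate with $n=d^{1/3}$.

These theorems do not apply to MALA. A fixed fraction of the proposals is rejected, and each decision depends on the noise that it selects and on the past of the chain. The dimension $d\asymp n^3$ is also much larger than the number of steps. Estimates in Hilbert space such as those of [GZ12] concern independent summands and depend on the spectrum of the covariance.

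## 4. The rate of convergence for Langevin proposals

**4.1. Preliminaries.** Let $\mathcal H$ be a Hilbert space with orthonormal basis $\{\phi_j\}_{j\geqslant1}$, and write $x_j=\langle x,\phi_j\rangle$. Let $\mathcal H^s$ be the space with norm $\|x\|_s^2=\sum_j j^{2s}x_j^2$. Fix $s\geqslant0$ and numbers $\lambda_j>0$, define $C\phi_j=\lambda_j^2\phi_j$, and put

$$w_j=j^s\lambda_j,\qquad \omega^2=\sum_{j\geqslant1}w_j^2,\qquad \tau_d^2=\sum_{j>d}w_j^2,\qquad \varepsilon_d=d^{-1/6}\log d .$$

Let $e^{-V}$ be a probability density on $\mathbb R$. The reference measure $\pi_0$ is the law of $\sum_j\lambda_ju_j\phi_j$, where the $u_j$ are independent with density $e^{-V}$. The target is

$$\pi(dx)\propto e^{-\Psi(x)}\,\pi_0(dx).$$

Let $P^d$ be the orthogonal projection on $X^d=\mathrm{span}\{\phi_1,\dots,\phi_d\}$ and let $\pi_0^d$ be the image of $\pi_0$ under $P^d$. The algorithm samples $\pi^d(dx)\propto e^{-\Psi(x)}\pi_0^d(dx)$ on $X^d$.

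Fix $T>0$. For two random elements $X,Y$ of $\mathcal C([0,T];\mathcal H^s)$ define

$$\mathcal W(X,Y)=\inf\ \mathbb E\sup_{t\leqslant T}\|X(t)-Y(t)\|_s ,$$

the infimum being over all couplings of their laws. By Kantorovich-Rubinstein duality, this is the supremum of $|\mathbb Ef(X)-\mathbb Ef(Y)|$ over 1-Lipschitz functionals $f$ of the path.

**4.2. Assumptions on $\pi_0$ and $\Psi$.**

**Assumptions 4.1.**

1. ***Scales:*** *$\omega<\infty$.*
2. ***Reference density:*** *$V$ is of class $C^4$ with bounded second, third and fourth derivatives, and $e^{-V}$ has finite moments of all orders.*
3. ***Change of measure:*** *$\Psi:\mathcal H^s\to\mathbb R$ is bounded below and differentiable, and $\|\nabla\Psi(x)-\nabla\Psi(y)\|_{-s}\leqslant L\|x-y\|_s$ for some $L<\infty$.*

These hold under the assumptions of [Thi, PST12], where $e^{-V}$ is the standard Gaussian density. They also cover the logistic density and the densities proportional to $\exp(-(1+u^2)^{p/2})$ with $0<p\leqslant2$. No convexity is required. Non-smooth reference densities, such as the Laplace density, are not covered.

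Under these assumptions the drift

$$\mu(x)=-\sum_j\lambda_jV'(x_j/\lambda_j)\,\phi_j-C\nabla\Psi(x)$$

is Lipschitz on $\mathcal H^s$. In the Gaussian case it equals $-(x+C\nabla\Psi(x))$.

**4.3. Algorithm description and main theorem.** Fix $\ell>0$ and put $\Delta t=d^{-1/3}$ and $\delta=\ell\Delta t$. Let $x^d$ be the Metropolis-Hastings chain with target $\pi^d$ and proposal

$$y=x+\delta P^d\mu(x)+\sqrt{2\delta}\sum_{j\leqslant d}\lambda_j\xi_j\phi_j,\qquad \xi\sim\mathrm N(0,I_d).$$

Let $z^d$ be the piecewise linear path with $z^d(k\Delta t)=x^d(k)$.

For independent scalars $u\sim e^{-V}$ and $\xi\sim\mathrm N(0,1)$, set

$$\sigma^2=\frac{\ell^3}{18}\,\mathbb E\Big[\big(V'''(u)\xi^3-3V'(u)V''(u)\xi\big)^2\Big].$$

We have $\sigma>0$, since otherwise $V'V''\equiv0$ and $V$ would be affine. In the Gaussian case $\sigma^2=\ell^3/2$. The limiting acceptance rate and speed are

$$\alpha=\mathbb E[1\wedge e^{Z}]\in(0,1),\quad Z\sim\mathrm N(-\sigma^2/2,\sigma^2),\qquad h=\ell\alpha .$$

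Let $W$ be a Brownian motion with covariance $C$.

**Theorem 4.2.** *Let Assumptions 4.1 hold and let $x^d(0)\sim\pi^d$. Let $z$ solve*

$$dz=h\,\mu(z)\,dt+\sqrt{2h}\,dW,\qquad z(0)\sim\pi. \tag{4.1}$$

*Then*

$$\mathcal W(z^d,z)\ \asymp\ d^{-1/6}\log d+\tau_d .$$

*Moreover, there is $c>0$, depending only on $\ell$, $V$ and $\lambda_1$, such that under any sequence of couplings*

$$\mathbb P\Big(\sup_{t\leqslant T}|z_1^d(t)-z_1(t)|\geqslant c\,d^{-1/6}\log d\Big)\longrightarrow1. \tag{4.2}$$

Since $\tau_d\to0$, this contains the weak convergence theorem of [Thi, PST12]. The term $\tau_d$ comes from replacing $\pi$ by $\pi^d$, and it disappears if the diffusion is truncated too.

**Theorem 4.3.** *Let Assumptions 4.1 hold. Let $x^d(0)$ have a law $\nu^d\leqslant M\pi^d$, with $M$ independent of $d$. Let $\tilde z^d$ solve*

$$d\tilde z^d=h\,P^d\mu(\tilde z^d)\,dt+\sqrt{2h}\,P^d\,dW,\qquad\tilde z^d(0)\sim\nu^d .$$

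*Then $\mathcal W(z^d,\tilde z^d)\asymp d^{-1/6}\log d$, and (4.2) holds with $\tilde z^d$ in place of $z$.*

The growth restrictions on $\Psi$ can be removed if the error is measured in probability.

**Corollary 4.4.** *In Assumptions 4.1, require $\nabla\Psi$ to be Lipschitz only on bounded sets, and let $x^d(0)\sim\pi^d$. Then the solution of (4.1) does not explode, $z^d$ converges weakly to $z$, and (4.2) holds. For each $\eta>0$ there are a constant $K$ and couplings such that*

$$\limsup_{d\to\infty}\ \mathbb P\Big(\sup_{t\leqslant T}\|z^d(t)-z(t)\|_s>K(\varepsilon_d+\tau_d)\Big)\leqslant\eta .$$

**Remark 4.5.** If $\lambda_j\asymp j^{-\kappa}$, then $\tau_d\asymp d^{-(\kappa-s-1/2)}$. The rate in Theorem 4.2 is thus $d^{-1/6}\log d$ for $\kappa-s\geqslant\frac23$, and $d^{-(\kappa-s-1/2)}$ for $\frac12<\kappa-s<\frac23$.

**Remark 4.6.** For $\Psi=0$, the coordinates $x_j/\lambda_j$ perform MALA on an i.i.d. product target. Since (4.2) concerns a single coordinate, $d^{-1/6}\log d$ is also the exact order of the error in the one-coordinate limit of [RR98], for $V$ as in Assumptions 4.1. For general $\Psi$ the speed $h$ has the same form as in [RR98], so it is still maximized when $\alpha\approx0.574$.

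**4.4. Outline of the proof.** The chain makes $n\asymp d^{1/3}$ steps, and the upper bound is obtained in five stages.

1. **Gaussian approximation.** For the product target $\pi_0^d$, the local acceptance probability is within $n^{-1/2}$ of $\alpha$ in mean square. This quantifies the approximation used in [RR98, PST12].
2. **Removing $\Psi$ from the decisions.** We let a chain for $\pi_0^d$ take the accept-reject decisions. This changes the law of the whole run by $O(\sqrt{\log n/n})$ in Hellinger distance.
3. **Decoupling.** The decisions carry at most $n$ bits of information about the noise, shared among $d$ exchangeable coordinates. Talagrand's inequality [Tal96] then provides a nearby Gaussian array that is independent of all the decisions. The underlying uses of entropy go back to Marton [Mar86] and Csiszár [Csi84].
4. **Invariance principle.** Given the decisions, the accepted noise is now Gaussian. An orthogonal map in the time variable, the same for all coordinates, turns it into Brownian increments. This is a linear version of the dyadic scheme of [KMT75], built on unbalanced Haar bases [GS97].
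5. **Stability.** Gronwall's inequality transfers the estimate from the noise to the trajectories.

The lower bound follows the Erdős-Rényi argument. During some runs of consecutive acceptances, of length comparable to $\log n$, the chain travels further than the diffusion does in any window of that length.

## 5. Proofs

**5.1. Set-up.** Until Section 5.8 we work under the hypotheses of Theorem 4.3. All measures, functions and processes are written in the coordinates $u_j=x_j/\lambda_j$. Thus $\pi_0^d$ has density $\prod_je^{-V(u_j)}$, and the algorithm is that of Section 2 with $U(u)=\sum_{j\leqslant d}V(u_j)+\Psi(u)$.

Put $\|u\|^2=\sum_jw_j^2u_j^2$ and $\|g\|_*^2=\sum_jw_j^{-2}g_j^2$. Then $\|u\|=\|x\|_s$ and

$$|u\cdot g|\leqslant\|u\|\,\|g\|_*,\qquad \|g\|\leqslant\omega|g|\leqslant\omega^2\|g\|_* . \tag{5.1}$$

Let $g=(\partial\Psi/\partial u_j)_j$, $V'(u)=(V'(u_j))_j$ and $b=-V'-g$. The assumption on $\Psi$ gives

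$$\|g(u)-g(v)\|_*\leqslant L\|u-v\|,\qquad\|g(u)\|_*\lesssim1+\|u\| . \tag{5.2}$$

Hence $b$ is Lipschitz for $\|\cdot\|$ and $\|b(u)\|\lesssim1+\|u\|$. On $\mathbb R^d$ we keep only the first $d$ components of these vectors, which preserves the bounds. Both diffusions have the form $dz=hb(z)\,dt+\sqrt{2h}\,dB$, where the coordinates of $B$ are independent standard Brownian motions.

Let $n$ be the smallest power of two with $n\Delta t\geqslant T$. Then $n\asymp\delta^{-1}\asymp d^{1/3}$ and $\varepsilon_d\asymp\sqrt\delta\log n$. Given $u(0)\in\mathbb R^d$, a noise array $\xi\in(\mathbb R^d)^n$ and decisions $\gamma\in\{0,1\}^n$, define

$$\begin{aligned}u(k+1)&=u(k)+\gamma(k)\big(\delta\,b(u(k))+\sqrt{2\delta}\,\xi(k)\big),\\ \bar u(k+1)&=\bar u(k)+\gamma(k)\big(-\delta\,V'(\bar u(k))+\sqrt{2\delta}\,\xi(k)\big),\qquad\bar u(0)=u(0).\end{aligned}$$

Let $\mathcal F_k$ be generated by $u(0)$ and $(\xi(i),\gamma(i))_{i<k}$. Let $Q(u,\xi)$ and $\bar Q(u,\xi)$ be the quantities (2.1) for the targets $\pi^d$ and $\pi_0^d$.

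We use two laws $\mathbb P$ and $\bar{\mathbb P}$ for $(u(0),\xi,\gamma)$. Under both, $u(0)\sim\nu^d$ and $\xi(k)$ is standard Gaussian, independent of $\mathcal F_k$. Given $\mathcal F_k$ and $\xi(k)$, the decision $\gamma(k)$ is Bernoulli with parameter

$$1\wedge e^{Q(u(k),\xi(k))}\ \text{ under }\mathbb P,\qquad 1\wedge e^{\bar Q(\bar u(k),\xi(k))}\ \text{ under }\bar{\mathbb P}.$$

So $u$ is the chain of Theorem 4.3 under $\mathbb P$, while $\bar u$ is MALA for $\pi_0^d$ under $\bar{\mathbb P}$. Under either law, $z^d$ denotes the interpolation of $u$.

The function $\Psi$ is bounded below and grows at most quadratically. Jensen's inequality gives $\int e^{-\Psi}d\pi_0^d\gtrsim1$, so $\nu^d\leqslant M\pi^d\lesssim\pi_0^d$. By invariance,

$$\text{the law of }\bar u(k)\text{ under }\bar{\mathbb P}\text{ is at most }K\pi_0^d\text{ for every }k. \tag{5.3}$$

The noise cancels in $D(k)=u(k)-\bar u(k)$. Since $V''$ is bounded, (5.1) and (5.2) give

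$$\|D(k+1)\|_*\leqslant(1+K\delta)\|D(k)\|_*+K\delta\big(1+\|\bar u(k)\|\big).$$

Therefore

$$\|D(k)\|_*\lesssim\delta\sum_{i<k}\big(1+\|\bar u(i)\|\big),\qquad k\leqslant n. \tag{5.4}$$

We need two standard maximal inequalities. The second rests on the forward-backward martingale decomposition [LZ88, NPSS06].

**Lemma 5.1.** *(a) If $\mathbb E\exp(X_j(k)^2/4)\leqslant3$ for all $j$ and $k\leqslant n$, then $\mathbb E\max_{k\leqslant n}\|X(k)\|\lesssim\sqrt{\log n}$.*

*(b) A stationary, reversible, square integrable Markov chain $X$ on $\mathbb R^d$ satisfies*

$$\mathbb E\max_{k\leqslant n}\|X(k)-X(0)\|^2\leqslant K_0\,n\,\mathbb E\|X(1)-X(0)\|^2,$$

*with an absolute constant $K_0$.*

*Proof.* (a) Convexity gives $\mathbb E\exp(\|X(k)\|^2/4\omega^2)\leqslant3$. Hence $\mathbb E\max_k\|X(k)\|^2\leqslant4\omega^2\log(3n+3)$.

(b) Let $f(x)=\mathbb E[X(1)-X(0)\,|\,X(0)=x]$. The variables $A_i=X(i+1)-X(i)-f(X(i))$ are martingale differences. The variables $A_i'=X(i)-X(i+1)-f(X(i+1))$ are martingale differences in reversed time. We have

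$$2\big(X(k)-X(0)\big)=\sum_{i<k}(A_i-A_i')+f(X(0))-f(X(k)).$$

Apply Doob's inequality to the two sums, and bound $\max_k\|f(X(k))\|^2$ by the sum over $k$. $\square$

The hypothesis of (a) holds for a standard normal variable, and for the supremum of the modulus of a standard Brownian motion on $[0,1]$. For stationary MALA,

$$\mathbb E\|X(1)-X(0)\|^2\leqslant2\omega^2\delta+O(\delta^2). \tag{5.5}$$

Apply (b) to the targets $\pi^d$ and $\pi_0^d$, and use $\nu^d\leqslant M\pi^d\lesssim\pi_0^d$ and (5.4). This gives

$$\mathbb E\max_{k\leqslant n}\|u(k)\|^2+\bar{\mathbb E}\max_{k\leqslant n}\|u(k)\|^2\lesssim1. \tag{5.6}$$

**5.2. Gaussian approximation.** For scalars $p,t$ put

$$F(p,t)=V(p)-V(p+t)+\tfrac t2\big(V'(p)+V'(p+t)\big)+\tfrac\delta4\big(V'(p)^2-V'(p+t)^2\big).$$

By (2.1), $\bar Q(u,\xi)=\sum_{j\leqslant d}q(u_j,\xi_j)$, where $q(p,y)=F\big(p,\sqrt{2\delta}\,y-\delta V'(p)\big)$. Let $a(u)=\mathbb E_\xi[1\wedge e^{\bar Q(u,\xi)}]$, where $\mathbb E_\xi$ integrates over $\xi\sim\mathrm N(0,I_d)$.

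**Lemma 5.2.** *We have $\int(a-\alpha)^2\,d\pi_0^d\lesssim\delta$. Moreover, there is a set $G\subset\mathbb R^d$ with $\pi_0^d(G^c)\lesssim1/d$ such that, for $u\in G$ and $j\leqslant d$,*

$$\mathbb E_\xi\Big[\frac1{\delta+|\bar Q(u,\xi)|}\,\Big|\,\xi_j\Big]\lesssim\log n. \tag{5.7}$$

*Proof.* Taylor's formula gives

$$F(p,t)=\tfrac1{12}V'''(p)t^3-\tfrac\delta2V'(p)V''(p)t+O\big(t^4+\delta t^2(1+|p|+|t|)\big).$$

Since $|V'(p)|\lesssim1+|p|$, it follows that

$$q(p,y)=\delta^{3/2}\,\tfrac{\sqrt2}{6}\big(V'''(p)y^3-3V'(p)V''(p)y\big)+O\big(\delta^2(1+|p|+|y|)^4\big). \tag{5.8}$$

Recall that $d\delta^3=\ell^3$. For independent $p\sim e^{-V}$ and $y\sim\mathrm N(0,1)$ we obtain $d\,\mathbb Eq^2=\sigma^2+O(\sqrt\delta)$. Then (2.2), in dimension one, gives $d\,\mathbb Eq=-\sigma^2/2+O(\sqrt\delta)$.

For fixed $u$ the variables $q(u_j,\xi_j)$ are independent. Let $m_1(u)$, $m_2(u)$ and $m_3(u)$ be the sums of their means, variances and third absolute central moments. Under $\pi_0^d$, each $m_i$ is a sum of $d$ i.i.d. terms. The leading term of (5.8) is odd in $y$, so these terms have $L^2$ norms $O(\delta^2)$, $O(\delta^3)$ and $O(\delta^{9/2})$ respectively. Consequently

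$$\begin{aligned}\mathbb Em_1&=-\sigma^2/2+O(\sqrt\delta),&\operatorname{Var}m_1&\lesssim\delta,\\ \mathbb Em_2&=\sigma^2+O(\sqrt\delta),&\operatorname{Var}m_2&\lesssim d^{-1},\\ \mathbb Em_3&\lesssim d^{-1/2},&\operatorname{Var}m_3&\lesssim d^{-2}.\end{aligned}$$

Put $G=\{m_2\geqslant\sigma^2/2,\ m_3\leqslant\delta\}$. Chebyshev's inequality gives $\pi_0^d(G^c)\lesssim1/d$.

By the Berry-Esseen theorem for independent summands, the distribution function of $\bar Q(u,\cdot)$ is uniformly within $m_3/m_2^{3/2}$ of that of $\mathrm N(m_1,m_2)$. The function $t\mapsto1\wedge e^t$ is monotone, bounded by one and 1-Lipschitz. So on $G$,

$$|a-\alpha|\lesssim\delta+|m_1+\sigma^2/2|+|m_2-\sigma^2|.$$

This proves the first claim.

On $G$ each summand has variance at most $m_3^{2/3}\leqslant\delta^{2/3}$. After removing summand $j$, the variance is therefore at least $\sigma^2/4$ for large $d$. The Berry-Esseen theorem for the remaining sum gives $\mathbb P_\xi(|\bar Q|\leqslant t\,|\,\xi_j)\lesssim t+\delta$. The left side of (5.7) equals

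$$\int_0^\infty\frac{\mathbb P_\xi(|\bar Q|\leqslant t\,|\,\xi_j)}{(t+\delta)^2}\,dt\lesssim1+\int_0^1\frac{dt}{t+\delta}\lesssim\log n.\qquad\square$$

**5.3. Removing $\Psi$ from the decisions.** Let $H^2=\int(\sqrt{d\mathbb P}-\sqrt{d\bar{\mathbb P}})^2$. The total variation distance between $\mathbb P$ and $\bar{\mathbb P}$ is at most $H$. We estimate $H$ one step at a time, as in the theory of Hellinger processes [JS03].

**Lemma 5.3.** *$H^2\lesssim\delta\log n$.*

*Proof.* **Step 1: the two ratios.** Fix $k<n$ and omit it from the notation. Put

$$\Gamma=1+\|\bar u\|+\|D\|_*,\qquad r_j=1+|\bar u_j|+|\xi_j| .$$

We claim that, for a suitable $K\geqslant1$,

$$|Q(u,\xi)-\bar Q(\bar u,\xi)|\leqslant\delta\Lambda,\qquad\text{where }\ \Lambda^2=K\,\Gamma^6\Big(1+\sum_{j\leqslant d}w_j^2r_j^4\Big). \tag{5.9}$$

Let $t=\delta b(u)+\sqrt{2\delta}\,\xi$, $\bar t=-\delta V'(\bar u)+\sqrt{2\delta}\,\xi$ and $v=u+t$. By (2.1),

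$$\begin{aligned}Q(u,\xi)-\sum_jF(u_j,t_j)={}&\Psi(u)-\Psi(v)+\tfrac12\,t\cdot\big(g(u)+g(v)\big)\\&+\tfrac\delta4\Big(2V'(u)\cdot g(u)+|g(u)|^2-2V'(v)\cdot g(v)-|g(v)|^2\Big).\end{aligned}$$

By (5.1) and (5.2), the first line on the right is $O(\|t\|^2)$ and the second is $O(\delta(1+\|u\|+\|v\|)^2)$. Both are $O(\delta(\Gamma^2+\|\xi\|^2))$. Since $\|\xi\|^2\leqslant\omega(\sum_jw_j^2r_j^4)^{1/2}$, they have the size allowed in (5.9).

It remains to compare $F(u_j,t_j)$ with $F(\bar u_j,\bar t_j)$. We have

$$\begin{aligned}\partial_pF&=V'(p)-V'(p+t)+\tfrac t2\big(V''(p)+V''(p+t)\big)+\tfrac\delta2\big((V'V'')(p)-(V'V'')(p+t)\big),\\ \partial_tF&=\tfrac12\big(V'(p)-V'(p+t)+tV''(p+t)\big)-\tfrac\delta2(V'V'')(p+t).\end{aligned}$$

Hence $|\nabla F(p,t)|\lesssim t^2+\delta(1+|p|+|t|)$.

Put $\hat D_j=|D_j|+|g_j(u)|$. Then $\|\hat D\|_*\lesssim\Gamma$, and in particular $\hat D_j\lesssim\Gamma$. Also $|u_j-\bar u_j|\leqslant\hat D_j$ and $|t_j-\bar t_j|\lesssim\delta\hat D_j$. On the segment from $(\bar u_j,\bar t_j)$ to $(u_j,t_j)$, the first coordinate is $O(\Gamma r_j)$ and the second is $O(\sqrt\delta\,\Gamma r_j)$. So $|\nabla F|\lesssim\delta\Gamma^2r_j^2$ there, and

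$$\sum_j|F(u_j,t_j)-F(\bar u_j,\bar t_j)|\lesssim\delta\Gamma^2\sum_j\hat D_jr_j^2\lesssim\delta\Gamma^3\Big(\sum_jw_j^2r_j^4\Big)^{1/2}.$$

This proves (5.9).

**Step 2: one decision.** Write $A=1\wedge e^Q$ and $\bar A=1\wedge e^{\bar Q}$ for the two acceptance probabilities at step $k$, and set

$$\mathsf h_k=\big(\sqrt A-\sqrt{\bar A}\big)^2+\big(\sqrt{1-A}-\sqrt{1-\bar A}\big)^2 .$$

By (5.9), the first term is at most $\delta^2\Lambda^2$. For the second there are three cases.

- If $\bar Q>\delta\Lambda$, it vanishes.
- If $|\bar Q|\leqslant\delta\Lambda$, it is at most $|A-\bar A|\leqslant\delta\Lambda\leqslant2\delta^2\Lambda^2/(\delta+|\bar Q|)$.
- If $\bar Q<-\delta\Lambda$, it is at most $|A-\bar A|^2/(1-\bar A)\leqslant\delta^2\Lambda^2(1+1/|\bar Q|)$, and $|\bar Q|\geqslant\delta$.

In all cases $\mathsf h_k\lesssim\delta^2\Lambda^2\big(1+(\delta+|\bar Q|)^{-1}\big)$.

The variable $\Gamma$ is $\mathcal F_k$-measurable, and $r_j$ involves the new noise only through $\xi_j$. Applying (5.7) to each term of $\Lambda^2$ gives

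$$\bar{\mathbb E}[\mathsf h_k\,|\,\mathcal F_k]\lesssim\delta^2\,Y\big(\log n+\delta^{-1}1_{\{\bar u\notin G\}}\big),\qquad Y=\Gamma^6\Big(1+\sum_jw_j^2\bar u_j^4\Big).$$

By (5.3), (5.4) and Minkowski's inequality, each moment of $Y$ under $\bar{\mathbb P}$ is bounded uniformly in $d$ and $k$. Hölder's inequality gives

$$\|Y1_{\{\bar u\notin G\}}\|_{L^2}\leqslant\|Y\|_{L^6}\,\bar{\mathbb P}(\bar u\notin G)^{1/3}\lesssim d^{-1/3}\lesssim\delta .$$

Therefore

$$\big\|\bar{\mathbb E}[\mathsf h_k\,|\,\mathcal F_k]\big\|_{L^2(\bar{\mathbb P})}\lesssim\delta^2\log n. \tag{5.10}$$

**Step 3: all the decisions.** Let $p_i$ and $\bar p_i$ be the conditional probabilities of the observed value of $\gamma(i)$, given $\mathcal F_i$ and $\xi(i)$, under the two laws. Put $\mathcal L_k=\prod_{i<k}(p_i/\bar p_i)^{1/2}$, which is defined $\bar{\mathbb P}$-almost surely. This variable is $\mathcal F_k$-measurable, and

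$$\bar{\mathbb E}\mathcal L_k^2\leqslant1,\qquad\bar{\mathbb E}[\mathcal L_{k+1}\,|\,\mathcal F_k,\xi(k)]=\mathcal L_k(1-\mathsf h_k/2).$$

By the Cauchy-Schwarz inequality and (5.10),

$$H^2=2-2\bar{\mathbb E}\mathcal L_n=\sum_{k<n}\bar{\mathbb E}\big[\mathcal L_k\,\bar{\mathbb E}[\mathsf h_k\,|\,\mathcal F_k]\big]\lesssim n\delta^2\log n\lesssim\delta\log n.\qquad\square$$

**5.4. Decoupling the noise from the decisions.** We use Talagrand's inequality [Tal96]. If a law on $\mathbb R^N$ has relative entropy $E$ with respect to the standard Gaussian law, then the two laws have a coupling $(\xi,\zeta)$ with $\mathbb E|\xi-\zeta|^2\leqslant2E$.

**Lemma 5.4.** *On an extension of $\bar{\mathbb P}$ there is an array $\zeta=(\zeta_j(k))_{j\leqslant d,\,k<n}$ of independent standard normal variables, independent of $(u(0),\gamma)$, such that*

$$\sqrt\delta\ \bar{\mathbb E}\sum_{k<n}\|\xi(k)-\zeta(k)\|\lesssim\delta .$$

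*Proof.* First replace the initial law $\nu^d$ by $\pi_0^d$. The array $\xi$ is standard Gaussian and independent of $u(0)$. By Bayes' formula, its law given $(u(0),\gamma)$ has density

$$\frac{\bar{\mathbb P}(\gamma\,|\,u(0),\xi)}{\bar{\mathbb P}(\gamma\,|\,u(0))}\leqslant\frac1{\bar{\mathbb P}(\gamma\,|\,u(0))}$$

with respect to the standard Gaussian law. Its relative entropy is thus at most $-\log\bar{\mathbb P}(\gamma\,|\,u(0))$. This has mean at most $n\log2$, because $\gamma$ takes at most $2^n$ values.

Apply Talagrand's inequality conditionally on $(u(0),\gamma)$, choosing the optimal couplings measurably [Vil09, Corollary 5.22]. We obtain a standard Gaussian array $\zeta$, independent of $(u(0),\gamma)$, with $\bar{\mathbb E}|\xi-\zeta|^2\leqslant2n\log2$.

The law of $(u(0),\xi,\gamma)$ is unchanged when the $d$ coordinates of $u(0)$ and of all the $\xi(k)$ are permuted in the same way. Indeed $\pi_0^d$ is exchangeable, the recursion for $\bar u$ acts coordinatewise, and $\bar Q$ is a symmetric sum. Apply one independent, uniformly random permutation to the coordinates of $u(0)$, $\xi$ and $\zeta$. The properties above are preserved, and the cost is now the same in each coordinate:

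$$\bar{\mathbb E}\sum_{k<n}\big(\xi_j(k)-\zeta_j(k)\big)^2\leqslant\frac{2n\log2}{d}\qquad\text{for every }j\leqslant d. \tag{5.11}$$

To return to $\nu^d$, multiply the joint law by the bounded function $(d\nu^d/d\pi_0^d)(u(0))$. Conditional laws given $u(0)$ do not change. So $\zeta$ is still standard Gaussian and independent of $(u(0),\gamma)$, and (5.11) holds up to a constant. By the Cauchy-Schwarz inequality,

$$\sqrt\delta\ \bar{\mathbb E}\sum_k\|\xi(k)-\zeta(k)\|\lesssim\sqrt{\delta n}\,\big(\omega^2n/d\big)^{1/2}\lesssim d^{-1/3}.\qquad\square$$

**5.5. A quantitative invariance principle.** Let $\mathcal G_k\subset\mathcal F_k$ be generated by $u(0)$ and $\gamma(0),\dots,\gamma(k-1)$. Put

$$a_k=\bar{\mathbb E}[\gamma(k)\,|\,\mathcal G_k]=\bar{\mathbb E}[a(\bar u(k))\,|\,\mathcal G_k].$$

Lemma 5.2, (5.3) and Jensen's inequality give

$$\bar{\mathbb E}(a_k-\alpha)^2\lesssim\delta. \tag{5.12}$$

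In this subsection intervals are intervals of integers in $[0,n)$. The dyadic intervals are those obtained from $[0,n)$ by repeated halving, including $[0,n)$ itself. Define

$$\Delta_I=\max_{\text{intervals }J\subset I}\Big|\sum_{k\in J}(\gamma(k)-\alpha)\Big|,\qquad S=\max_{i<n}\ \sum_{\text{dyadic }I\ni i}\frac{\Delta_I^2}{|I|}.$$

**Lemma 5.5.** *$\bar{\mathbb E}S\lesssim\log n$.*

*Proof.* Fix $i$ and let $I_0\subset I_1\subset\cdots$ be the dyadic intervals containing it, with $|I_r|=2^r$. Put $J_0=I_0$ and $J_p=I_p\setminus I_{p-1}$. These are $1+\log_2n$ disjoint intervals with $|J_p|\leqslant2^p$. Since $\Delta_{I_r}\leqslant\sum_{p\leqslant r}\Delta_{J_p}$,

$$\frac{\Delta_{I_r}}{\sqrt{|I_r|}}\leqslant\sum_{p\leqslant r}2^{-(r-p)/2}\frac{\Delta_{J_p}}{\sqrt{|J_p|}} .$$

Young's convolution inequality gives $\sum_r\Delta_{I_r}^2/|I_r|\lesssim\sum_p\Delta_{J_p}^2/|J_p|$.

Let $X_J$ be the largest modulus of a sum of $\gamma(k)-a_k$ over an initial segment of $J$. Then $\Delta_J\leqslant2X_J+\sum_{k\in J}|a_k-\alpha|$, so

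$$\sum_r\frac{\Delta_{I_r}^2}{|I_r|}\lesssim S_i+\sum_{k<n}(a_k-\alpha)^2,\qquad S_i=\sum_p\frac{X_{J_p}^2}{|J_p|}.$$

The sum over $k$ does not depend on $i$, and it has bounded mean by (5.12).

The maximal Azuma-Hoeffding inequality gives $\bar{\mathbb P}(X_J\geqslant t\,|\,\mathcal G_{\min J})\leqslant2e^{-2t^2/|J|}$. Hence $\bar{\mathbb E}[\exp(X_J^2/|J|)\,|\,\mathcal G_{\min J}]\leqslant3$. Conditioning successively on the disjoint intervals $J_p$, arranged in time order, yields $\bar{\mathbb E}e^{S_i}\leqslant3^{1+\log_2n}$. Thus $\bar{\mathbb E}\max_iS_i\leqslant\log\big(n\,3^{1+\log_2n}\big)\lesssim\log n$. $\square$

**Lemma 5.6.** *On an extension of $\bar{\mathbb P}$ there is a standard Brownian motion $B$ in $\mathbb R^d$, independent of $(u(0),\gamma)$, such that*

$$\bar{\mathbb E}\max_{k\leqslant n}\Big\|\sqrt{2\delta}\sum_{i<k}\gamma(i)\xi(i)-\sqrt{2h}\,B(k\Delta t)\Big\|\lesssim\sqrt\delta\,\log n .$$

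*Proof.* **Step 1: a basis adapted to a sequence.** Let $c\in[0,1]^n$. For an interval $J$, put $N_J=\sum_{i\in J}c_i$. Let $f_J\in\mathbb R^n$ have entries $\sqrt{c_i}$ on $J$ and zero elsewhere.

For a singleton $I$, let $e_I$ be the corresponding coordinate vector. For a dyadic interval $I$ with left half $I'$ and right half $I''$, set

$$e_I=\sqrt{\frac{N_{I'}}{N_I}}\,e_{I'}+\sqrt{\frac{N_{I''}}{N_I}}\,e_{I''},\qquad e_I^\perp=\sqrt{\frac{N_{I''}}{N_I}}\,e_{I'}-\sqrt{\frac{N_{I'}}{N_I}}\,e_{I''}.$$

If $N_I=0$, both ratios are replaced by $\frac12$. Each step is an orthogonal change of two basis vectors. Hence $e_{[0,n)}$ and the $e_I^\perp$ form an orthonormal basis of $\mathbb R^n$. By induction, $e_I$ and $e_I^\perp$ are supported in $I$, and $f_I=\sqrt{N_I}\,e_I$. In particular $f_I\cdot e_I^\perp=0$, and $f_J\cdot e_I=N_J/\sqrt{N_I}$ for $J\subset I$.

The coefficients of $f_{[0,k)}$ in this basis are therefore as follows, each being read as zero when $N_J=0$:

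- on $e_I$ for $I=[0,n)$, the coefficient is $N_J/\sqrt{N_I}$, with $J=[0,k)$;
- on $e_I^\perp$ with $k\in I'$, it is $N_J\sqrt{N_{I''}/(N_{I'}N_I)}$, with $J=I\cap[0,k)\subset I'$;
- on $e_I^\perp$ with $k\in I''$, it is $N_J\sqrt{N_{I'}/(N_{I''}N_I)}$, with $J=I\setminus[0,k)\subset I''$;
- on $e_I^\perp$ with $k\notin I$, it is zero.

Each coefficient lies in $[0,\sqrt{|I|}]$.

**Step 2: comparison of two bases.** Apply this construction to $c=\gamma$ and to $c\equiv\alpha$, marked by superscripts. We claim that corresponding coefficients of $f^\gamma_{[0,k)}$ and $f^\alpha_{[0,k)}$ differ by $O(\Delta_I/\sqrt{|I|})$.

If $\Delta_I>\alpha|I|/4$, this follows from the bound $\sqrt{|I|}$. Otherwise, both triples $(N_J,N_{I'},N_{I''})$ belong to the box $[0,|I|]\times[\alpha|I|/4,|I|]^2$, and their entries differ by at most $\Delta_I$. The expressions above are smooth on this box and homogeneous of degree $\frac12$. Their Lipschitz constants there are thus $O(|I|^{-1/2})$, which proves the claim.

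Let $\mathcal O=\mathcal O(\gamma)$ be the orthogonal matrix that sends the basis of $\gamma$ to the basis of $\alpha$. Summing the squared differences gives

$$\big|\mathcal Of^\gamma_{[0,k)}-f^\alpha_{[0,k)}\big|^2\lesssim S\qquad\text{for all }k\leqslant n. \tag{5.13}$$

**Step 3: the Brownian motion.** For each $j$, regard $\zeta_j$ as a vector of $\mathbb R^n$ and put $\beta_j=\mathcal O\zeta_j$. Given $(u(0),\gamma)$, the array $\beta$ is standard Gaussian. It is therefore independent of $(u(0),\gamma)$. Since $\sqrt{\gamma(i)}=\gamma(i)$,

$$\sum_{i<k}\big(\gamma(i)\zeta_j(i)-\sqrt\alpha\,\beta_j(i)\big)=\big(\mathcal Of^\gamma_{[0,k)}-f^\alpha_{[0,k)}\big)\cdot\beta_j .$$

Given $\gamma$, this is a centred normal variable with variance $O(S)$, by (5.13). Lemma 5.1(a), applied conditionally, and Lemma 5.5 give

$$\bar{\mathbb E}\max_{k\leqslant n}\Big\|\sum_{i<k}\big(\gamma(i)\zeta(i)-\sqrt\alpha\,\beta(i)\big)\Big\|\lesssim\sqrt{\log n}\ \bar{\mathbb E}\sqrt S\lesssim\log n .$$

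Set $B(k\Delta t)=\sqrt{\Delta t}\sum_{i<k}\beta(i)$, and fill in with independent Brownian bridges. Since $h\Delta t=\alpha\delta$, the result follows from the last display and Lemma 5.4. $\square$

**5.6. The upper bound in Theorem 4.3.** Work first under $\bar{\mathbb P}$. Let $\tilde z$ solve $d\tilde z=hb(\tilde z)\,dt+\sqrt{2h}\,dB$ in $\mathbb R^d$, with $\tilde z(0)=u(0)$ and $B$ from Lemma 5.6. It has the law of $\tilde z^d$. Gronwall's inequality gives $\bar{\mathbb E}\sup_{t\leqslant n\Delta t}\|\tilde z(t)\|^2\lesssim1$.

Write $t_i=i\Delta t$. Then

$$u(k)-\tilde z(t_k)=\delta\sum_{i<k}\gamma(i)\big(b(u(i))-b(\tilde z(t_i))\big)+E_1(k)+E_2(k)+E_3(k)+E_4(k),$$

where $E_1(k)$ is the difference estimated in Lemma 5.6 and

$$\begin{aligned}E_2(k)&=\delta\sum_{i<k}(\gamma(i)-a_i)\,b(\tilde z(t_i)),\qquad E_3(k)=\delta\sum_{i<k}(a_i-\alpha)\,b(\tilde z(t_i)),\\ E_4(k)&=h\sum_{i<k}\int_{t_i}^{t_{i+1}}\big(b(\tilde z(t_i))-b(\tilde z(t))\big)\,dt .\end{aligned}$$

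The process $\tilde z$ is a function of $u(0)$ and $B$, and $B$ is independent of $(u(0),\gamma)$. Hence $E_2$ is a martingale for the filtration $\mathcal G_k\vee\sigma(B)$. Doob's inequality gives $\bar{\mathbb E}\max_k\|E_2(k)\|^2\lesssim n\delta^2\lesssim\delta$.

By (5.12) and the Cauchy-Schwarz inequality, $\bar{\mathbb E}\max_k\|E_3(k)\|\lesssim\sqrt\delta$. The same bound holds for $E_4$, because $\bar{\mathbb E}\|\tilde z(t)-\tilde z(t_i)\|\lesssim\sqrt\delta$ on $[t_i,t_{i+1}]$. The discrete Gronwall inequality now gives

$$\bar{\mathbb E}\max_{k\leqslant n}\|u(k)-\tilde z(t_k)\|\lesssim\sqrt\delta\log n .$$

By Lemma 5.1(a), the largest oscillation of $\tilde z$ over the intervals $[t_i,t_{i+1}]$ has mean $O(\sqrt{\delta\log n})$. Therefore

$$\bar{\mathbb E}\sup_{t\leqslant T}\|z^d(t)-\tilde z(t)\|\lesssim\varepsilon_d. \tag{5.14}$$

It remains to return to $\mathbb P$. Let $f$ be a 1-Lipschitz functional of the path with $f(0)=0$. The Cauchy-Schwarz inequality, (5.6) and Lemma 5.3 give

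$$\big|\mathbb Ef(z^d)-\bar{\mathbb E}f(z^d)\big|\leqslant H\Big(\|f(z^d)\|_{L^2(\mathbb P)}+\|f(z^d)\|_{L^2(\bar{\mathbb P})}\Big)\lesssim\sqrt{\delta\log n}.$$

Together with (5.14) and duality, this proves $\mathcal W(z^d,\tilde z^d)\lesssim\varepsilon_d$.

**5.7. The lower bound.** Choose $\eta>0$, depending only on $\alpha$, with $1-3\eta>\alpha(1+\eta)$. Put $m=\lfloor\eta\log n/\log(2/\alpha)\rfloor$. For a path $f$ define

$$\Theta_d(f)=\max_{0\leqslant k\leqslant n/2-m}\big(f_1((k+m)\Delta t)-f_1(k\Delta t)\big).$$

For large $d$ we have $n\Delta t/2<T$, so $\Theta_d$ depends only on the path on $[0,T]$.

**Lemma 5.7.** *There are constants $c_1>c_2>0$, depending only on $\ell$ and $V$, such that each of the events*

$$\Theta_d(z^d)\geqslant c_1\varepsilon_d,\qquad\Theta_d(\tilde z^d)\leqslant c_2\varepsilon_d,\qquad\Theta_d(z)\leqslant c_2\varepsilon_d$$

*has probability tending to one.*

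*Proof.* Put $\theta_d=2\sqrt{\delta m\log n}$. The ratio $\theta_d/\varepsilon_d$ has a positive limit that depends only on $\ell$ and $\alpha$.

For either diffusion, the Brownian part of an increment over $m$ steps is $\mathrm N(0,2\alpha\delta m)$. The drift contributes $O_P(m\delta)=o_P(\theta_d)$, uniformly over the windows. A union bound over at most $n$ windows gives

$$\Theta_d\leqslant\big(\sqrt{\alpha(1+\eta)}+o_P(1)\big)\theta_d .$$

For the chain, Lemma 5.3 allows us to work under $\bar{\mathbb P}$. Take $\lfloor n/2m\rfloor$ disjoint blocks of $m$ consecutive steps in $[0,n/2)$. Call a block *full* if all its proposals are accepted. We claim that, with probability tending to one, at least $n^{1-2\eta}$ blocks are full.

Using extra randomness, let $U_k$ be uniform on $[0,a_k]$ if $\gamma(k)=1$, and uniform on $(a_k,1]$ otherwise. Then $U_k$ is uniform on $[0,1]$ given $\mathcal G_k$ and $U_0,\dots,U_{k-1}$, so the $U_k$ are i.i.d. The number of blocks on which all $U_k\leqslant\alpha/2$ is binomial, with success probability $(\alpha/2)^m\geqslant n^{-\eta}$. It exceeds $2n^{1-2\eta}$ with probability tending to one. Such a block is full unless it contains a step with $a_k<\alpha/2$. By (5.12), the expected number of these steps is $O(n\delta)=O(1)$. The claim follows.

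Given $(u(0),\gamma)$, the sums of $\zeta_1(k)$ over the full blocks are independent $\mathrm N(0,m)$ variables. With probability tending to one, the largest exceeds $\sqrt{2(1-3\eta)m\log n}$. The increment of $u_1$ over the corresponding block is

$$\sqrt{2\delta}\sum_k\zeta_1(k)+\sqrt{2\delta}\sum_k\big(\xi_1(k)-\zeta_1(k)\big)+\delta\sum_kb_1(u(k)).$$

The second term is $O_P(\delta)$ by Lemma 5.4, and the third is $O_P(m\delta)$ by (5.6). Hence

$$\Theta_d(z^d)\geqslant\big(\sqrt{1-3\eta}-o_P(1)\big)\theta_d .$$

The choice of $\eta$ completes the proof. $\square$

Each event in Lemma 5.7 concerns a single marginal law, so the lemma applies under every coupling. Also $|\Theta_d(f)-\Theta_d(f')|\leqslant2\sup_{t\leqslant T}|f_1(t)-f_1'(t)|$. Returning to $x_1=\lambda_1u_1$, we obtain (4.2) for both $z$ and $\tilde z^d$, with $c=\lambda_1(c_1-c_2)/2$. Since $|x_1|\leqslant\|x\|_s$, both Wasserstein distances are $\gtrsim\varepsilon_d$. This completes the proof of Theorem 4.3. $\square$

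**5.8. Proof of Theorem 4.2.** By Theorem 4.3 with $\nu^d=\pi^d$, and by Section 5.7, it suffices to show that

$$\mathcal W(\tilde z^d,z)\lesssim\tau_d\qquad\text{and}\qquad\mathcal W(z^d,z)\gtrsim\tau_d .$$

In this subsection $b$ denotes the untruncated drift.

**The initial laws.** Let $\hat\pi^d(du)\propto e^{-\Psi(P^du)}\pi_0(du)$. Its image under $P^d$ is $\pi^d$, and $\hat\pi^d\lesssim\pi_0$. So $\hat\pi^d$ and $\pi^d$ are at 1-Wasserstein distance $O(\tau_d)$.

Since $\Psi$ is bounded below, (5.2) gives

$$|e^{-\Psi(u)}-e^{-\Psi(P^du)}|\lesssim(1+\|u\|)\,\|u-P^du\| .$$

The two normalizing constants are bounded below and therefore differ by $O(\tau_d)$ in ratio. It follows that $\int(1+\|u\|)\,d|\pi-\hat\pi^d|\lesssim\tau_d$. By duality and the triangle inequality, the initial values can be coupled so that $\mathbb E\|z(0)-\tilde z^d(0)\|\lesssim\tau_d$.

**The trajectories.** Drive both diffusions by the same Brownian motion, independent of this pair. Then

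$$P^dz(t)-\tilde z^d(t)=P^dz(0)-\tilde z^d(0)+h\int_0^tP^d\big(b(z(r))-b(\tilde z^d(r))\big)\,dr .$$

Gronwall's inequality gives

$$\sup_{t\leqslant T}\|z(t)-\tilde z^d(t)\|\lesssim\|z(0)-\tilde z^d(0)\|+\sup_{t\leqslant T}\|z(t)-P^dz(t)\| .$$

By (5.1) and (5.2), $|b_j(u)|\lesssim1+|u_j|+\|u\|$ uniformly in $j$. Also $\mathbb E\sup_t\|z(t)\|^2\lesssim1$, and $\mathbb Ez_j(0)^2\lesssim1$ because $\pi\lesssim\pi_0$. Gronwall's inequality in coordinate $j$ gives $\mathbb E\sup_tz_j(t)^2\lesssim1$. Summing with weights $w_j^2$ over $j>d$ yields $\mathbb E\sup_t\|z(t)-P^dz(t)\|^2\lesssim\tau_d^2$. Thus $\mathcal W(\tilde z^d,z)\lesssim\tau_d$.

**The lower bound.** Since $z^d(0)\in X^d$, every coupling satisfies

$$\|z^d(0)-z(0)\|^2\geqslant R_d(z(0)),\qquad R_d(u)=\sum_{j>d}w_j^2u_j^2 .$$

Under $\pi_0$ we have $\mathbb ER_d\asymp\tau_d^2$ and $\mathbb ER_d^2\lesssim\tau_d^4$. The Paley-Zygmund inequality gives $\pi_0(R_d\geqslant c'\tau_d^2)\geqslant c'$ for some $c'>0$ independent of $d$. As $\pi_0$ is absolutely continuous with respect to $\pi$, these events also have $\pi$-probability bounded away from zero. Hence $\mathcal W(z^d,z)\gtrsim\tau_d$. $\square$

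**5.9. Proof of Corollary 4.4.** Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to one on $[0,1]$ and to zero on $[4,\infty)$. Put $\Psi_R(u)=\chi(\|u\|^2/R^2)\Psi(u)$. Both $\Psi$ and its gradient are bounded on bounded sets, so $\Psi_R$ satisfies Assumptions 4.1. A subscript $R$ marks the corresponding measures and processes.

The functions $\Psi_R$ have a common lower bound and agree with $\Psi$ on the ball of radius $R$. Hence the densities of $\pi,\pi_R$ with respect to $\pi_0$, and of $\pi^d,\pi_R^d$ with respect to $\pi_0^d$, are bounded uniformly in $d$ and large $R$. For the same reasons, and with a constant independent of $R$,

$$\|\pi-\pi_R\|_{TV}+\sup_d\|\pi^d-\pi_R^d\|_{TV}\leqslant K\,\pi_0(\|u\|>R).$$

The leading term in (5.5) does not depend on $\Psi$. Lemma 5.1(b) therefore gives

$$\limsup_{d\to\infty}\ \mathbb E\max_{k\leqslant n}\|x_R^d(k)\|^2\leqslant K_1,$$

with $K_1$ independent of $R$. By Theorem 4.2 and lower semicontinuity, $\mathbb E\sup_{t\leqslant T}\|z_R(t)\|^2\leqslant K_1$ as well. For fixed $R$, the largest of the $n$ proposed increments of $x_R^d$ tends to zero in probability, by Lemma 5.1(a).

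Couple the initial values for $\Psi$ and $\Psi_R$ maximally, and use the same randomness afterwards. If they start together, the two chains agree as long as the states and proposals of $x_R^d$ stay in the open ball of radius $R$. The two diffusions agree until $z_R$ leaves this ball. Letting $R\to\infty$ shows that $z$ does not explode before the arbitrary time $T$. For the laws on $[0,T]$, it also shows that

$$\lim_{R\to\infty}\Big(\|\mathrm{Law}(z)-\mathrm{Law}(z_R)\|_{TV}+\limsup_{d\to\infty}\|\mathrm{Law}(z^d)-\mathrm{Law}(z_R^d)\|_{TV}\Big)=0. \tag{5.15}$$

Given $\eta>0$, choose $R$ so that the bracket is less than $\eta/2$. Glue the two maximal couplings to the coupling of $z_R^d$ and $z_R$ given by Theorem 4.2, and apply Markov's inequality. This proves the upper bound, and with it weak convergence.

Finally, the functional $\Theta_d$ and the constants in Lemma 5.7 do not depend on $R$. By (5.15), the conclusions of that lemma hold for $z^d$ and $z$, which gives (4.2). $\square$
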